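# Cutsets for Every Memory Bound in Single-Exponential Time, at a Constant-Factor Loss in Width

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\eta$-cutset of a graph is a set of vertices whose removal leaves treewidth at most $\eta$. Conditioning on such a set permits exact inference in a Bayesian network when a full clique tree does not fit in memory. Let $k$ be the minimum size of an $\eta$-cutset of an unweighted $n$-vertex graph. We show how to find at most $k$ vertices whose removal leaves treewidth at most $9\eta+7$, in time $(2^{O(k)}+2^{O(\eta)})\,n^{O(1)}$ and space $2^{O(\eta)}n^{O(1)}$. The width $\eta$ is part of the input, and all hidden constants are absolute. For networks with equal domain sizes, this gives a cutset with no more instantiations than the best one for a given memory bound. The memory bound is exceeded only polynomially, and the search time is polynomial in the cost of conditioning.

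## 1 Introduction

Pearl's method of conditioning [Pe88] and the clique tree algorithm [LS88] are the two ends of a trade-off between time and memory. Between them lies the following scheme [RD00, BD04]. Choose a width $\eta$ that the memory can accommodate, and a set $F$ of variables whose removal leaves treewidth at most $\eta$. Then run the clique tree algorithm once for each instantiation of $F$. For binary variables this takes about $2^{|F|+\eta}$ steps and $2^\eta$ space.

Becker, Bar-Yehuda and Geiger [BBG99] argued that the search for a cutset may take time exponential in the cutset's size, since conditioning does so anyway. They found a minimum loop cutset with $2^{O(k)}$ random guesses, where $k$ is its size. The base for the underlying feedback vertex set problem was later reduced; see [LN20]. Their argument applies at every point of the trade-off. It calls for a search in time $2^{O(k+\eta)}n^{O(1)}$, with a base that does not depend on $\eta$.

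Earlier algorithms do not provide this bound. For each fixed $\eta$, a minimum $\eta$-cutset can be found in time $c_\eta^k\,n^{O(1)}$ [FLMS12, K+16], but the base $c_\eta$ comes from protrusion replacement and depends on $\eta$. Approximation algorithms lose a factor $O(\log\eta)$ in size [G+19], or polylogarithmic factors in both size and width [D+19]. Włodarczyk [Wl25] extended the sampling of [BBG99] to weighted $\eta$-cutsets, with a ratio that depends on $\eta$. Such losses are expensive, because a ratio $\rho$ raises the number of instantiations to the power $\rho$. The subexponential deletion algorithms of [Ts26] concern fixed target classes.

Our main result (Theorem 7) achieves the desired running time with no loss in size, at the price of a constant factor in width. Given $G$ and $\eta$, the algorithm returns a $(9\eta+7)$-cutset that is no larger than a minimum $\eta$-cutset. We know of no earlier algorithm with this running time and optimal size for any width bound $O(\eta)$. Removing the loss in width altogether would compute treewidth exactly in single-exponential time, already for $k=0$. The best published bound we know for that task is $2^{O(\eta^2)}n^{O(1)}$ [KL23].

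Several of our tools are known. We use iterative compression [RSV04] and, as in [G+19], treat an old cutset as a set of terminals. We push separators away from a component, following Marx [Ma06] and Chen, Liu and Lu [CLL09]. Removing one enclosed component at a time, with its cost charged to its boundary, appears in [JKW23]. Moving bags along disjoint paths appears in [BD02, KL23].

The difficulty is to describe the whole process with $O(k)$ bits. The same bag may border many small components, so it must not be paid for once per component. Moreover, components must be removed from the leaves of an unknown tree inward, and naming each next leaf would cost about $\log k$ bits. We handle the first problem by clearing all components around a bag in one connected sweep. For the second, we introduce a relaxed class of solutions that is closed both under a sweep and under undoing it. The order of the sweeps then costs only a constant number of bits per terminal.

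Section 2 gives the background. Section 3 presents the algorithms and their analysis. Section 4 derives the consequences for inference.

## 2 Background: The $\eta$-cutset problem

Graphs are undirected and simple. For a vertex set $Q$, let $N(Q)$ be the set of its neighbors outside $Q$, and let $N[Q]=Q\cup N(Q)$. The function $|N(\cdot)|$ is submodular.

A *tree decomposition* of a graph is a tree with a *bag* $\beta(t)$ of vertices at each node $t$. Every edge lies in some bag, and the nodes whose bags contain a given vertex form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* of the graph is the least possible width.

Our decompositions are rooted. The *interior* $\operatorname{int}(t)$ consists of the vertices that occur only in the subtree of $t$. We use four standard facts.

- **(T1)** $N(\operatorname{int}(t))$ lies both in $\beta(t)$ and in the bag of the parent of $t$. It is empty when $t$ is the root.
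- **(T2)** A connected set that meets $\operatorname{int}(t)$ and avoids $\beta(t)$ lies in $\operatorname{int}(c)$ for some child $c$ of $t$.
- **(T3)** Every clique lies in a bag.
- **(T4)** A connected set that meets two adjacent bags meets their intersection.

An *$\eta$-cutset* of $G$ is a set $F$ such that $G-F$ has treewidth at most $\eta$. Throughout, $\eta\ge0$ is an integer and
$$q=\eta+1.$$

The *moral graph* $G$ of a Bayesian network joins every two variables that occur in a common probability table. A *plan* consists of a set $F$ and a tree decomposition of $G-F$. Let $d(v)\ge2$ be the domain size of $v$. The plan has $W$ *cases* and *table size* $M$, where
$$W=\prod_{v\in F}d(v),\qquad M=\max_t\prod_{v\in\beta(t)}d(v).$$
It computes posterior probabilities with $WM$ arithmetic operations and space $M$, up to factors polynomial in the size of the network. If every variable has at most $p$ parents, then a loop cutset is a $p$-cutset of $G$.

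Apart from Menger's theorem and maximum flow, we rely on one published result.

**Korhonen's theorem [Ko21].** *Given an $n$-vertex graph and an integer $j$, one can in time $2^{O(j)}n$ either find a tree decomposition of width at most $2j+1$ or determine that the treewidth exceeds $j$.*

## 3 Algorithms for the $\eta$-cutset problem

Sections 3.1 to 3.4 develop a random guess that turns a moderately large cutset into one of optimal size. Section 3.5 supplies the initial cutset and removes the randomness.

Our procedures *ask* yes/no questions, each answered by a fair coin. The analysis exhibits one short sequence of *intended answers* that leads to success. Questions are phrased by their intended meaning, so they may mention sets that exist only in the analysis. Arbitrary choices follow a fixed vertex order. If wrong answers make a step impossible, the guess returns "Fail".

### 3.1 Guessing a separator

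Fix a graph $\Gamma$ and a vertex $z$. Let $Q_0$ avoid $N[z]$, and let $X\subseteq N(Q_0)$. Among the sets that contain $Q_0$ and avoid $X\cup N[z]$, consider those with the fewest neighbors. By submodularity they have a unique largest member, which we denote $\operatorname{cl}(Q_0,X)$. One maximum flow computation in $\Gamma-X$ finds it.

The following procedure is the branching rule for important separators [Ma06, CLL09].

**ALGORITHM Enclose$(\Gamma,s,z)$**

**Input:** *A graph $\Gamma$ and distinct nonadjacent vertices $s,z$.*
**Output:** *A set that contains $s$ and avoids $N[z]$.*

1. Set $X\leftarrow\emptyset$ and $Q\leftarrow\operatorname{cl}(\{s\},\emptyset)$.
2. While there is a vertex $v\in N(Q)\setminus X$, ask whether to absorb $v$. If yes, set $Q\leftarrow\operatorname{cl}(Q\cup\{v\},X)$. If no, add $v$ to $X$.
3. Return $Q$.

**Lemma 1** *Let $P$ be a connected set that contains $s$ and avoids $N[z]$. There are answers for which* ENCLOSE *returns a set $Q\supseteq P$ such that $N(Q)$ is a smallest set of vertices outside $P\cup\{z\}$ separating $P$ from $z$. At most $2|N(Q)|$ questions are asked.*

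**Proof.** Let $Q^*=\operatorname{cl}(P,\emptyset)$, so that $N(Q^*)$ is a smallest such separator. Answer yes exactly when $v\in Q^*$.

We show that $Q\subseteq Q^*$ and $X\subseteq N(Q^*)$ throughout. Suppose $Q=\operatorname{cl}(Q_0,X)$ with $Q_0\subseteq Q^*$. Then $|N(Q\cap Q^*)|\ge|N(Q)|$, so submodularity gives $|N(Q\cup Q^*)|\le|N(Q^*)|$. The maximality of $Q^*$ yields $Q\subseteq Q^*$. A rejected vertex is therefore in $N(Q^*)$.

At termination $N(Q)=X\subseteq N(Q^*)$. The connected set $P$ contains $s$ and avoids $X$, so $P\subseteq Q$. Hence $N(Q)$ is a separator no larger than $N(Q^*)$.

There are $|X|=|N(Q)|$ negative answers. Each positive answer strictly increases $|N(Q)|$, because the previous set was the largest minimizer. □

### 3.2 Scaffolds and regions

A *state* is a tuple $\sigma=(H,R,\mathcal C,h)$. It consists of a graph $H$, a set $R$ of *terminals*, a list $\mathcal C$ of cliques of $H$ contained in $R$, and a budget $h$. The members of $\mathcal C$ are called *seams*, and their vertices are *seam vertices*. A seam records where a previously removed part of the graph was attached. Neighborhoods are taken in $H$ unless stated otherwise.

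A *scaffold* of an induced subgraph of $H$ is a tree decomposition of that subgraph in which some non-root leaves are designated *pockets*. All other nodes are *regular*. Two conditions must hold.

- **(S1)** A regular bag has at most $3q$ vertices, and shares at most $q$ of them with its parent's bag.
- **(S2)** The interior of a pocket has fewer than $2q$ terminals and no seam vertex.

A *solution* of $\sigma$ is a set $F$ with $|F|\le h$ such that $H-F$ has a scaffold. An $\eta$-cutset of size at most $h$ is a solution, and needs no pockets.

A set $L$ is a *region* of $\sigma$ if there are a solution $F$, a scaffold of $H-F$ and a regular node $t$ such that:

- $L$ is a component of $H[\operatorname{int}(t)]$ with at least $2q$ terminals;
- every component of $H[L\setminus\beta(t)]$ has fewer than $2q$ terminals.

Different regions may come from different solutions. This freedom is essential in Section 3.4.

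The next definition collects the properties needed to remove a region. A *target* is a triple $(F_0,B_0,L)$, where $F_0$ is a solution, $B_0$ is a subset of a regular bag in a scaffold of $H-F_0$, and $L\subseteq V(H)\setminus F_0$. Its *cells* are the components of $H[L\setminus B_0]$. We require:

- **(G1)** $N(L)\subseteq F_0\cup B_0$ and $|B_0\setminus L|\le q$.
- **(G2)** Every cell has fewer than $2q$ terminals. A cell containing a seam vertex has at most $q$ neighbors outside $F_0$.

By (G1), all neighbors of a cell lie in $F_0\cup B_0$.

**Lemma 2**
*a) Every region $L$ belongs to some target $(F_0,B_0,L)$.*
*b) If $\sigma$ has a solution $F_0$ but no region, then $(F_0,\emptyset,V(H)\setminus F_0)$ is a target.*

**Proof.** a) Take the solution $F_0$, the scaffold and the node $t$ that witness $L$, and put $B_0=\beta(t)\cap N[L]$. By (T1) and (S1), the set $N(L)\setminus F_0$ lies in $\beta(t)$ and has at most $q$ vertices. This gives (G1).

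Cells have fewer than $2q$ terminals by the definition of a region. By (T2), each cell lies in $\operatorname{int}(c)$ for a child $c$ of $t$. Its neighbors outside $F_0$ are in $\beta(t)$, hence outside $\operatorname{int}(c)$, and hence in $\beta(c)\cap\beta(t)$ by (T1). If the cell contains a seam vertex, then $c$ is regular by (S2). The intersection then has at most $q$ vertices.

b) It suffices to show that every component of $H-F_0$ has fewer than $2q$ terminals. Suppose not. In a scaffold of $H-F_0$, choose a lowest regular node $t$ such that some component $L$ of $H[\operatorname{int}(t)]$ has at least $2q$ terminals. Such a node exists, since the root qualifies.

Each component of $H[L\setminus\beta(t)]$ lies in $\operatorname{int}(c)$ for a child $c$. It has fewer than $2q$ terminals, by (S2) if $c$ is a pocket and by the choice of $t$ otherwise. Thus $L$ is a region, a contradiction. □

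### 3.3 Clearing a region

The guess works in *rounds*. A round maintains three disjoint sets, all initially empty:

- $Z$, the vertices placed in the cutset;
- $Y$, the vertices *kept* as a bag of the output decomposition;
- $U$, a union of finished sets called *chunks*.

Write $H^\circ=H-U-Z-Y$.

The analysis of a round fixes a target $(F_0,B_0,L)$ and maintains two further sets, initially $F=F_0$ and $B=B_0$. For a vertex $s\notin U\cup F\cup B$, let $P$ denote the component of $s$ in $H-U-F-B$.

**ALGORITHM Seal$(s)$**

**Input:** *A vertex $s$ of $H^\circ$.*
**Output:** *Updated sets $U,Z,Y$, one of which contains $s$.*

1. If the component of $s$ in $H^\circ$ has no terminal, let $Q$ be this component, set $S\leftarrow\emptyset$, and go to 6.
2. Ask whether $s\in F\cup B$. If yes, set $Q\leftarrow\emptyset$ and $S\leftarrow\{s\}$, and go to 6.
3. Ask whether $P$ contains a seam vertex. If yes, determine $Y^-=Y\setminus N(P)$ by one question per vertex of $Y$. If no, set $Y^-\leftarrow\emptyset$.
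4. Form $\Gamma$ from $H^\circ$ as follows. Add a vertex $z$, adjacent to every vertex of $H^\circ$ that has a neighbor in $Y^-$. For each terminal $v$ of $H^\circ$, add a vertex $v'$ adjacent to $v$ and $z$. Set $\hat Q\leftarrow$ ENCLOSE$(\Gamma,s,z)$.
5. Ask for each terminal in $\hat Q$ whether it lies in $P$. Obtain $Q$ from $\hat Q$ by dropping those that do not. Let $S$ consist of the dropped terminals together with $N_\Gamma(\hat Q)\cap V(H)$.
6. If $Q\neq\emptyset$, record $Q$ as a chunk and add it to $U$. For each $x\in S$, ask whether to add $x$ to $Z$ or to $Y$. Also ask whether $x\in L$, and if so mark $x$ as *inner*.

**Lemma 3** *Let $(F_0,B_0,L)$ be a target. Suppose that every call of* SEAL *in a round is made on a vertex of $L\cup F_0\cup B_0$. The answers and the updates of $F$ and $B$ can be chosen so that the inner vertices are those of $(Z\cup Y)\cap L$, and the following hold after each call.*

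*a) The sets $U,F,B$ are disjoint, $Z\subseteq F$, $Y\subseteq B$, $F_0\subseteq U\cup F$, and $B_0\subseteq U\cup F\cup B$.*

*b) $|F|\le h$, $|B|\le3q$ and $|B\setminus L|\le q$. Also $|B\cap N[P_0]|\le q$ for every cell $P_0$ that contains a seam vertex.*

*c) $H-U-F$ has a scaffold in which $B$ lies in a regular bag.*

*d) Every chunk $Q$ has fewer than $2q$ terminals and satisfies $N(Q)\subseteq Z\cup Y$. If it contains a seam vertex, then $|N(Q)\setminus Z|\le q$.*

*A call asks at most $7(|S|+|Q\cap R|)$ questions, plus at most $3q$ more if $Q$ contains a seam vertex.*

**Proof.** Claims (a)–(d) hold initially, by the definition of a target. Assume that they hold before a call.

*Disjoint paths.* We first find disjoint paths $\pi_x$, one for each $x\in S$, such that $\pi_x$ starts in $F\cup B$, ends at $x$, and lies in $Q\cup S$. If step 1 applies, no paths are needed. If the answer in step 2 is yes, take the one-vertex path.

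Otherwise $s$ avoids $F_0\cup B_0$ by (a), so $s\in L$. The set $P$ also avoids $F_0\cup B_0$, so it lies in a cell $P_0$. By (a) and (d), $P$ lies in $H^\circ$ and $N(P)\subseteq F\cup B$. In $\Gamma$, the set $P$ avoids $N[z]$.

Give ENCLOSE the answers of Lemma 1 for $P$, and let $X=N_\Gamma(\hat Q)$. The new vertices in $X$ are exactly the $v'$ with $v\in\hat Q\cap R$. Hence
$$Q\cap R=P\cap R,\qquad |X|=|S|+|Q\cap R|.\tag{1}$$
Also $X\neq\emptyset$, since $s$ can reach a terminal in $H^\circ$.

By Menger's theorem, there are $|X|$ disjoint paths from $N_\Gamma(P)$ to $X$ that lie in $\hat Q\setminus P$ except for their last vertices. If such a path ends at $v'$ with $v\notin P$, then its preceding vertex is $v$, and we shorten it to end there. We discard the paths ending at $v'$ with $v\in P$. The remaining paths are the required $\pi_x$, and each starts in $N(P)\cap V(H^\circ)$.

*The update.* Let $S_F$ be the set of $x\in S$ for which $\pi_x$ meets $F$, and let $S_B=S\setminus S_F$. The intended answers add $S_F$ to $Z$ and $S_B$ to $Y$. We set
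$$F\leftarrow\bigl(F\setminus(Q\cup S)\bigr)\cup S_F,\qquad B\leftarrow\bigl(B\setminus(Q\cup S)\bigr)\cup S_B.$$
In the rest of the proof, $U,F,B,Z,Y$ denote the sets before the update.

*Claim (a)* follows from the update rule, since $F\cap S\subseteq S_F$.

*Claim (b).* Charge each $x\in S_F$ to a vertex of $F$ on $\pi_x$. These vertices are distinct and lie in $Q\cup S$, so $|F|$ does not grow.

Next let $\Omega$ be one of the sets $V(H)$, $V(H)\setminus L$, or $N[P_1]$ for a cell $P_1$. A path in $H-F_0$ that enters $\Omega$ from outside does so at a vertex of $B_0$. For $x\in S_B\cap\Omega$, the path $\pi_x$ starts in $B$ and avoids $U\cup F\supseteq F_0$. Either it starts in $\Omega$, or it enters $\Omega$ at a vertex of $B_0$, which lies in $B$ by (a). In both cases $\pi_x$ meets $B\cap\Omega$. The same charging therefore shows that $|B\cap\Omega|$ does not grow.

*Claim (c).* In $H-U-F$, contract $\pi_x$ onto $x$ for every $x\in S_B$, and delete the remaining vertices of $Q\cup S$. The new graph in (c) is a subgraph of the result. Perform the same replacements and deletions in all bags of the scaffold.

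No bag grows. By (T4), no intersection of adjacent bags grows. The regular bag that contained $B$ now contains the updated $B$, because each contracted path starts in $B$. In particular, no vertex of $S_B$ lies in the interior of a pocket, so these interiors only shrink. Thus (S1) and (S2) are preserved.

*Claim (d).* By construction $N_{H^\circ}(Q)\subseteq S$. By (d) for the earlier chunks, $Q$ has no neighbor in $U$. A chunk from step 1 has no terminals. A chunk from step 5 has fewer than $2q$, by (1) and (G2).

Suppose $Q$ contains a seam vertex. Seam vertices are terminals, so by (1) both $P$ and $P_0$ contain one. Since $\hat Q$ avoids $N_\Gamma[z]$, the chunk has no neighbor in $Y^-$. Its kept neighbors therefore lie in $(N(P)\cap Y)\cup S_B$. The paths to $S_B$ start at distinct vertices of $(N(P)\cap B)\setminus Y$. So the number of kept neighbors is at most
$$|N(P)\cap B|\le|N[P_0]\cap B|\le q.$$

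*Questions.* A call decided in step 1 asks none, and a call decided in step 2 asks three. Any other call asks at most
$$2+2|X|+|X|+2|S|\le7|X|$$
questions, apart from the $|Y|\le3q$ asked in the seam case. Equation (1) completes the count. □

A whole region can be removed once one of its vertices is known. The marks on the inner vertices tell the algorithm where to continue.

**ALGORITHM Clear$(\sigma,s)$**

**Input:** *A state $\sigma=(H,R,\mathcal C,h)$ and a vertex $s$.*
**Output:** *A state $\sigma'=(H',R',\mathcal C',h')$ and its new seam $A$.*

1. Start a round and call SEAL$(s)$.
2. While some inner vertex has a neighbor $u$ in $H^\circ$, call SEAL$(u)$.
3. Let $A$ be the set of vertices of $Y$ that are not inner. Obtain $H'$ from $H-U-Z-(Y\setminus A)$ by making $A$ a clique.
4. Set $R'\leftarrow(R\cap V(H'))\cup A$ and $h'\leftarrow h-|Z|$.
5. Let $\mathcal C'$ consist of $A$ and of the sets $C\cap V(H')$ for those $C\in\mathcal C$ that avoid $U$.

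**Lemma 4** *Suppose $s$ lies in a region $L$ of $\sigma$. With the answers of Lemma 3 for a target containing $L$, the following hold.*
*a) $L\cap V(H')=\emptyset$ and $|A|\le q$.*
*b) The state $\sigma'$ has a solution.*
*c) Every region of $\sigma'$ that avoids $A$ is a region of $\sigma$.*

**Proof.** Every call is made on a vertex of $N[L]\subseteq L\cup F_0\cup B_0$, so Lemma 3 applies. At the end of the round,
$$\text{no vertex of }U\text{, and no inner vertex, has a neighbor in }H^\circ.\tag{2}$$

a) Every vertex of $L$ outside $H^\circ$ is in $U$ or is inner. The set $L$ is connected and $s\notin V(H^\circ)$, so (2) gives $L\subseteq U\cup Z\cup Y$. Since $A=Y\setminus L$, no vertex of $L$ remains in $H'$. Moreover $|A|\le|B\setminus L|\le q$.

b) Take the scaffold of Lemma 3(c) and delete $Y\setminus A$ from it. The set $A$ lies in a regular bag. So the new edges are covered, and no pocket interior gains a terminal or a seam vertex. Hence $F\setminus Z$ is a solution of $\sigma'$.

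c) First observe that every seam vertex of $\sigma$ that remains in $H'$ is a seam vertex of $\sigma'$. Indeed, a seam that meets a chunk $Q$ lies in $N[Q]\subseteq U\cup Z\cup Y$, so its remaining vertices are in $A$.

Let $L'$ be a region of $\sigma'$ that avoids $A$. Let it be witnessed by a solution $F'$, a scaffold of $H'-F'$ and a node $t$. Put $\bar F=F'\cup Z$, so that $|\bar F|\le h$. We extend this scaffold to one of $H-\bar F$.

The set $A\setminus F'$ is a clique of seam vertices. By (T3) and (S2), it lies in a regular bag. Below that bag attach a regular node $u$ with bag $Y\setminus F'$. This bag has at most $3q$ vertices and shares only $A\setminus F'$ with its parent. Then treat each chunk $Q$ as follows.

- If $Q$ has no seam vertex, attach to $u$ a pocket with bag $N[Q]\setminus\bar F$. Its interior is $Q$.
- Otherwise attach to $u$ a regular node with bag $(Q\cap R)\cup(N(Q)\setminus\bar F)$. Below it attach a pocket with bag $N[Q]\setminus\bar F$. Its interior is $Q\setminus R$.

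By (2) and Lemma 3(d), this is a tree decomposition of $H-\bar F$, and the new nodes satisfy (S1) and (S2). The old pockets still satisfy (S2), because terminals and seam vertices of $\sigma$ that lie in $H'$ keep their status in $\sigma'$. Thus $\bar F$ is a solution of $\sigma$.

The set $L'$ lies in $H^\circ$. Its vertices occur in no new bag, so they still belong to $\operatorname{int}(t)$. By (2), $L'$ has the same neighbors in $H-\bar F$ as in $H'-F'$. By (T1), these neighbors, if any, lie in the bag of the parent of $t$. Therefore $L'$ is a component of $H[\operatorname{int}(t)]$ in the extended scaffold. Its edges, its terminals and the bag $\beta(t)$ are unchanged, so $L'$ is a region of $\sigma$. □

### 3.4 A single guess

By Lemma 4(c), clearing a region creates new regions only at the new seam. A terminal that has been rejected as a starting point therefore need not be considered again, unless it joins a seam.

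**ALGORITHM CutsetGuess$(G,R_0,k,\eta)$**

**Input:** *A graph $G$, integers $k,\eta\ge0$, a set $R_0$ of $r$ vertices, and a tree decomposition of $G-R_0$ of width at most $w$, where $w\ge0$.*
**Output:** *A set $F_{\rm out}$ of at most $k$ vertices and a tree decomposition of $G-F_{\rm out}$ of width at most $w+5q-1$, or "Fail".*

1. Set $\sigma\leftarrow(G,R_0,\emptyset,k)$ and make all terminals *active*.
2. While there is an active terminal $s$, ask whether $s$ lies in a region of $\sigma$. If no, deactivate $s$. If yes, replace $\sigma$ by the output of CLEAR$(\sigma,s)$ and activate all vertices of the new seam.
3. Start a last round, and call SEAL on vertices of $H^\circ$ until $H^\circ$ is empty.
4. Let $F_{\rm out}$ be the union of the sets $Z$ of all rounds. Assemble the decomposition described in the proof below. Return both if they meet the output specification, and "Fail" otherwise.

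The algorithm also stops with "Fail" if it would ask more than $7k+40r$ questions.

**Theorem 5** CUTSETGUESS *runs in polynomial time. If $G$ has an $\eta$-cutset of size at most $k$, then it succeeds with probability at least $2^{-(7k+40r)}$.*

**Proof.** We may assume $k\le n$. Every round but the last begins with a question, and each round calls SEAL at most $n$ times. So the time is polynomial. It remains to exhibit at most $7k+40r$ answers that lead to success.

*The answers.* Answer truthfully in step 2, and use the answers of Lemma 4 within CLEAR. The initial state has a solution. By Lemma 4(b), so does every later state.

We claim that every region contains an active terminal. This holds initially. Deactivation preserves it, since the deactivated terminal lies in no region. After a call of CLEAR, a region that meets the new seam contains an active terminal. A region that avoids the new seam was already a region, by Lemma 4(c), and its active terminal is still active.

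Consequently, when step 2 ends, the state has a solution and no region. In the last round we apply Lemma 3 to the target of Lemma 2(b). Every vertex is then an admissible argument of SEAL, and $Y$ stays empty. Each round satisfies $|Z|\le h$, so $|F_{\rm out}|\le k$.

*The decomposition.* Terminals never lose their status, and new edges join only terminals. Hence $H-R$ is always an induced subgraph of $G-R_0$.

Process the rounds in reverse order, building a decomposition of $H-F_{\rm out}$ for the graph $H$ of each round. For a given round, create a node with bag $Y\setminus F_{\rm out}$. Unless this is the last round, attach the node to a bag containing the clique $A\setminus F_{\rm out}$.

For each chunk $Q$ of the round, restrict the given decomposition of $G-R_0$ to $Q\setminus R$. Add $(Q\cap R)\cup(Y\setminus F_{\rm out})$ to all its bags, and attach it to the new node. By (2) and Lemma 3(d), the result is a tree decomposition. Its bags have at most
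$$(w+1)+(2q-1)+3q=w+5q$$
vertices.

*The number of questions.* Let $m$ be the number of calls of CLEAR. By Lemma 4(a), each call removes at least $2q$ terminals and creates at most $q$. Thus $mq\le r$.

- There are at most $r+mq\le2r$ activations. Each question in step 2 deactivates or removes an active terminal, so step 2 itself asks at most $2r$ questions.
- At most $2r$ vertices are ever terminals, so $\sum|Q\cap R|\le2r$ over all calls of SEAL.
- The sets $S$ of a round partition $Z\cup Y$, so $\sum|S|\le k+3qm\le k+3r$.
- The chunks of a round are pairwise nonadjacent, so a seam meets at most one of them. A seam that meets one is not passed to any later round. Only $m$ seams are created, so the seam case occurs at most $m$ times and adds at most $3qm\le3r$ questions.

By Lemma 3, the total is at most $2r+7(k+5r)+3r=7k+40r$. □

### 3.5 The complete algorithm

A guess reduces the size of a cutset but increases the width. Before the next guess we restore the width, at a constant-factor cost in size. The argument is the familiar greedy packing on a tree decomposition [RS86].

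**Lemma 6** *Given a graph $J$ and a tree decomposition with bags of size at most $9q$, one can find in time $2^{O(\eta)}n^{O(1)}$ a set $E$ and a tree decomposition of $J-E$ of width at most $4q-1$. If $J$ has an $\eta$-cutset of size at most $k$, then $|E|\le9k$.*

**Proof.** Initially all vertices are *live*. Visit the nodes from the leaves to the root. At a node $t$, apply Korhonen's theorem with $j=2q-1$ to the subgraph induced by the live vertices of $\operatorname{int}(t)$. If no decomposition is returned, call $t$ *heavy*. In that case add $\beta(t)$ to $E$, and declare the vertices of $\operatorname{int}(t)\cup\beta(t)$ dead.

The subgraphs tested at heavy nodes are disjoint, and each has treewidth at least $2q$. Every $\eta$-cutset contains more than $q$ vertices of each of them. So there are at most $k/q$ heavy nodes, and $|E|\le9k$.

Now consider a component of $J-E$. If none of its vertices dies, it lies in the subgraph tested at the root, and the root is not heavy. Otherwise, let $t$ be the first node at which one of its vertices dies. By (T2), the component lies in $\operatorname{int}(c)$ for a child $c$ of $t$. It was entirely live when $c$ was tested, and $c$ was not heavy, by the choice of $t$.

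In both cases, some test returned a decomposition of width at most $4q-1$ that covers the component. Restrict these decompositions to the components and join them. □

**ALGORITHM Cutset$(G,k,\eta)$**

**Input:** *A graph $G$ with vertices $v_1,\dots,v_n$, and integers $k,\eta\ge0$.*
**Output:** *A $(9\eta+7)$-cutset of size at most $k$ with its tree decomposition, or "None".*

Set $R_0\leftarrow\emptyset$. For $i=1,\dots,n$:

1. Let $G_i=G[\{v_1,\dots,v_i\}]$, and add $v_i$ to $R_0$.
2. Run CUTSETGUESS$(G_i,R_0,k,\eta)$ on every answer sequence of length $7k+40|R_0|$. If all runs fail, return "None". Otherwise let $F_i$ be the output of a successful run.
3. Apply Lemma 6 to $G_i-F_i$. If $|E|>9k$, return "None". Otherwise set $R_0\leftarrow F_i\cup E$, and keep the decomposition of $G_i-R_0$ for the next iteration.

Return $F_n$ with the decomposition found in step 2.

**Theorem 7** *There is a deterministic algorithm with the following guarantee. Given an $n$-vertex graph $G$ and an integer $\eta\ge0$, it finds a set $F$ with $|F|\le k$ and a tree decomposition of $G-F$ of width at most $9\eta+7$, where $k$ is the minimum size of an $\eta$-cutset of $G$. It uses time $(2^{O(k)}+2^{O(\eta)})\,n^{O(1)}$ and space $2^{O(\eta)}n^{O(1)}$. All hidden constants are absolute.*

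**Proof.** Consider CUTSET$(G,k',\eta)$ for any $k'\geq 0$. Whenever step 2 starts, $|R_0|\le10k'+1$ and we hold a decomposition of $G_i-R_0$ of width at most $4q-1$. A successful guess therefore has width at most $9q-2=9\eta+7$, so Lemma 6 applies in step 3.

Step 2 tries at most $2^{407k'+40}$ sequences, each in polynomial time and space. Step 3 takes time and space $2^{O(\eta)}n^{O(1)}$.

Every induced subgraph of $G$ has an $\eta$-cutset of size at most $k$. By Theorem 5 and Lemma 6, the output is therefore not "None" when $k'=k$. Run the algorithm for $k'=0,1,2,\dots$ and stop at the first success. □

## 4 Consequences for inference

When domain sizes differ, we also allow conditioning on part of a variable's value. A *split plan* partitions each domain into blocks, and a case chooses one block for every variable. Variables whose blocks are all singletons leave the moral graph, and the plan includes a tree decomposition of the rest. The table size is computed from the largest block of each variable. The cases are disjoint and exhaustive events, so inference proceeds as before, with each domain restricted to its chosen block.

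**Theorem 8** *Let a Bayesian network and a bound $M\geq 2$ be given. Let $W$ be the least number of cases of a plan with table size at most $M$. The following time and space bounds omit factors polynomial in the size of the network.*

*a) If all domains have the same size $d\le M$, then a plan with at most $W$ cases and table size at most $M^9$ can be found in time $(WM)^{O(1/\log d)}$ and space $M^{O(1/\log d)}$.*

*b) For arbitrary domain sizes and every integer $\ell\ge1$, a split plan with at most $W^{1+1/\ell}$ cases and table size at most $M^{18(\ell+1)}$ can be found in time $(WM)^{O(\ell)}$ and space $M^{O(\ell)}$.*

**Proof.** a) Apply Theorem 7 to the moral graph with $q=\lfloor\log_dM\rfloor$. Here $k=\log_dW$, and the resulting bags have fewer than $9q$ vertices.

b) Replace each variable $v$ by a clique of
$$c(v)=\lceil\ell\log_2d(v)\rceil\le(\ell+1)\log_2d(v)$$
copies, and join all copies of adjacent variables. Put $q=\lfloor(\ell+1)\log_2M\rfloor$. An optimal plan gives a $(q-1)$-cutset of this graph of size at most $(\ell+1)\log_2W$.

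Apply Theorem 7, and suppose that the resulting cutset contains $j(v)$ copies of $v$. Divide the domain of $v$ as evenly as possible into $\min\{d(v),\lfloor2^{j(v)/\ell}\rfloor\}$ blocks. The number of cases is at most
$$2^{\sum_vj(v)/\ell}\le W^{1+1/\ell}.$$

If $j(v)=c(v)$, the blocks are singletons. Otherwise $\rho(v)=c(v)-j(v)\ge1$ copies remain, and
$$\frac{d(v)}{\lfloor2^{j(v)/\ell}\rfloor}\le2\cdot2^{\rho(v)/\ell}\le4^{\rho(v)}.$$
So each block of $v$ has at most $4^{\rho(v)}$ values.

Place such a variable in exactly those bags that contain all its remaining copies. By (T3), and because intersections of subtrees are connected, this gives a tree decomposition for the remaining variables. Its table size is at most $4^{9q}\le M^{18(\ell+1)}$. □

By part (a), once the common domain size exceeds an absolute constant, finding the plan costs no more than one execution of the optimal plan, up to polynomial factors.

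These results are theoretical. The base $2^{407}$ has not been optimized, and we report no experiments. Unlike [BBG99], we do not treat arbitrary vertex weights; unequal domain sizes are covered only in the approximate form of Theorem 8(b).
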